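# No Balanced Markov Blanket Discovery: An Exponential Time–Sample Trade-off unless k-Clique Is Easy

Claude

*Autonomous unpublished manuscript*

Markov blanket (MB) algorithms tend to be either fast or economical with data, and BAMB (Ling et al., 2019) was designed to be both. We show that no algorithm can guarantee both, assuming that $k$-Clique has no randomized fixed-parameter algorithm. We consider faithful binary Bayesian networks with $n$ features and a blanket of at most $d$ members. Each member carries at least $\varepsilon$ bits about the target given any set of at most $\varepsilon^{-2}$ other features (for a spouse, any such set containing a common child). Exhaustive search then succeeds with $\mathrm{poly}(1/\varepsilon)(2^d+\log n)$ samples. For $C\log\log n\le1/\varepsilon\le\log n$, we prove that every polynomial-time algorithm needs $2^{\Omega(1/\varepsilon)}$ samples, already when $d=\log^4(1/\varepsilon)$. The greedy IAMB algorithm matches this bound up to the constant in the exponent. The lower bound also applies to selecting any $\varepsilon^{-2}$ features whose prediction accuracy is within $0.05$ of the optimum.

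CCS Concepts: • **Computing methodologies** → Feature selection.

Additional Key Words and Phrases: Markov blanket, Bayesian network, Sample complexity, Parameterized complexity

## 1 INTRODUCTION

A classifier loses no information by keeping only the Markov blanket of its class attribute. In a faithful Bayesian network, this set consists of the parents and children (PC) of the target and the other parents of its children (spouses). Causal feature selection therefore seeks the blanket, using as little time and data as possible.

Existing methods save one of these resources by spending the other. IAMB [23] performs few tests, but it conditions on everything it has selected, so each false positive increases the data it needs. HITON-MB [1] and PCMB [21] condition on small sets, but must search through many of them. Ling et al. [19] asked for a balance. Their BAMB algorithm removes false positives as early as it can, and its complexity analysis supposes that the candidate set stays about as small as the true PC set.

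We ask whether any algorithm can guarantee such a balance. Let $d$ bound the size of the blanket, and let $\varepsilon$ be the faithfulness margin at the target (Definition 2). Call an algorithm *balanced* if it uses $\mathrm{poly}(2^d,1/\varepsilon,n)$ time and $\mathrm{poly}(2^d,1/\varepsilon,\log n)$ samples. Our contributions are as follows.

(1) We prove that no balanced algorithm exists, under the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ stated in Hypothesis 1. The result covers constraint-based, score-based and all other algorithms.

(2) Under the same worst-case hypothesis, we determine the cost of speed. For $C\log\log n\le1/\varepsilon\le\log n$ and $d=\lfloor\log^4(1/\varepsilon)\rfloor$, polynomial-time discovery takes $2^{\Theta(1/\varepsilon)}$ samples. Thus the data requirement of IAMB is optimal among fast algorithms, up to the constant in the exponent.

(3) We show that the lower bound holds for strictly positive networks of in-degree at most $\varepsilon^{-3}$. It also holds when the goal is only a small feature set with nearly optimal accuracy.

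Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 states the trade-off, Sections 5 and 6 prove the lower bound, and Section 7 concludes.

## 2 RELATED WORK

Gao and Aragam [11] give finite-sample guarantees for greedy blanket search under a condition that prevents false positives. Without such a condition, an entropy argument bounds the number of greedy steps by $O(1/\varepsilon)$. Bresler [6] and Hamilton, Koehler and Moitra [14] use this argument for Markov random fields, where it gives sample sizes doubly exponential in the degree. Our upper bound for IAMB is the same argument.

Chickering, Heckerman and Meek [7] prove that large-sample structure learning is NP-hard, using distributions that need not be faithful to a graph on the observed variables. Franquesa Monés, Zhang and Uhler [10] bound the number of queries to an independence oracle. Neither result relates running time to sample size.

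Trade-offs between these two resources go back to Decatur, Goldreich and Ron [9]. Zhang, Wainwright and Jordan [25] and Gao and Aragam [12] derive gaps for sparse linear models, governed by a restricted eigenvalue, from a worst-case assumption. Closest in method are Blanc, Koch, Strassle and Tan [4], who obtain trade-offs from NP-hardness for concept classes built from witnesses. We borrow their principle that a reduction may supply an invalid distribution if a small sample cannot distinguish it from a valid one. Here the valid distribution must have a margin for every conditioning set up to a large size.

Our reduction passes through linear codes. Parameterized decoding is W[1]-hard to approximate within any constant [3, 15], and Li, Lin and Liu [18] create such gaps from collision properties of codes. Kudria and Luo [17] prove randomized NP-hardness of decoding within any fixed fraction of the minimum distance. We need a parameterized instance whose solution remains unique up to a superpolynomially larger weight, and we construct one in Section 6. The construction combines linear expanders [13], the use of Brascamp–Lieb inequalities for lists [5], and plane-consistency arguments in the style of [2, 22].

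To our knowledge, no earlier result shows that fast MB discovery requires exponentially more data than exhaustive search.

## 3 NOTATIONS AND DEFINITIONS

All features take values $\pm1$, and logarithms are to base 2.

Table 1. Summary of Notation

| Symbol | Meaning |
|---|---|
| $T$, $n$ | the target, and the number of other features |
| $\mathbf{PC}_T$, $\mathbf{MB}_T$ | the parents and children of $T$, and its blanket |
| $m$ | the number of independent samples |
| $H$, $I$ | entropy and mutual information |
| $\chi_D$ | the product of the features in a set $D$ |
| $\mathbb F$ | the field with two elements |

**Definition 1 (Faithfulness).** A Bayesian network is faithful if its conditional independences are exactly those given by d-separation in its graph.

We use Meek's theorem [20]: for a fixed graph, the conditional probability tables that give an unfaithful network have Lebesgue measure zero.

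**Definition 2 (Margin).** A network has *margin $\varepsilon$ up to order $s$* if, for every set $\mathbf S$ of at most $s$ non-target features and every $X\notin\mathbf S\cup\{T\}$,
$$I(T;X\mid\mathbf S)\ge\varepsilon$$
whenever $X\in\mathbf{PC}_T$, or $X$ and $T$ have a common child in $\mathbf S$.

**Definition 3 (Learning).** For $\varepsilon\le1/5$, let $\mathcal N(n,d,\varepsilon)$ be the class of faithful networks with $|\mathbf{MB}_T|\le d$ and margin $\varepsilon$ up to order $\varepsilon^{-2}$. An algorithm *learns* the class if, given $n,d,\varepsilon$ and samples from any member, it outputs $\mathbf{MB}_T$ with probability at least $2/3$.

**Hypothesis 1.** There is no constant $a$ such that, for every fixed $k$, a bounded-error randomized algorithm decides $k$-Clique on $N$-vertex graphs in time $O(N^a)$.

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$ in which the algorithm may depend on $k$. It follows from the randomized Exponential Time Hypothesis.

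## 4 THE TIME–SAMPLE TRADE-OFF

We begin with the two classical strategies, whose analysis is standard.

**Theorem 1 (Upper bounds).** The class $\mathcal N(n,d,\varepsilon)$ is learned

1. by exhaustive search, with $O(n^{d+1})$ tests and $O(\varepsilon^{-5}(2^d+\log n))$ samples;
2. by IAMB, with $O(n/\varepsilon)$ tests and $O(\varepsilon^{-5}(2^{4/\varepsilon}+\log n))$ samples.

Proof: Let $|\mathbf S|\le\varepsilon^{-2}$. If $\mathbf S\supseteq\mathbf{MB}_T$, then $I(T;X\mid\mathbf S)=0$ for all remaining $X$. Otherwise this information is at least $\varepsilon$ for a missing member of $\mathbf{PC}_T$ or, if there is none, for a missing spouse. As $H(T)\le1$, the chain rule lets us assume $d\le1/\varepsilon$.

Let $t\le4/\varepsilon$. With $O((2^t+t\log n)/\tau^2)$ samples, all empirical marginals on at most $t+2$ features are within total variation $\tau$ of the truth, with probability at least $2/3$. Their entropies then err by at most $\tau(t+2)+2\sqrt\tau$. Taking $\tau$ to be a small multiple of $\varepsilon^2$, we estimate every $I(T;X\mid\mathbf S)$ with $|\mathbf S|\le t$ with error below $\varepsilon/4$. A test reports dependence when its estimate exceeds $\varepsilon/2$.

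Exhaustive search takes $t=d$ and returns the smallest set given which no dependence is reported. IAMB gains more than $\varepsilon/4$ bits with each addition. It therefore stops within $4/\varepsilon$ steps, at a superset $\mathbf S$ of the blanket. For any such superset, $I(T;X\mid\mathbf S\setminus\{X\})$ is at least $\varepsilon$ for $X$ in the blanket and zero otherwise. Hence the shrinking phase is correct. ∎

Our main theorem shows that a fast algorithm cannot substantially improve the second sample bound.

**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Fix $k\ge3$ and $b\ge1$. Let $1/\varepsilon$ be an integer function of $n$, computable in time $O(n)$, with
$$C\log\log n\le1/\varepsilon\le\log n$$
for large $n$. Put $d=Ck^3\log^3(1/\varepsilon)$. If $1/\varepsilon\le(\log n)^{1/7}$, we may instead put $d=Ck^3\log(1/\varepsilon)$.

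If an algorithm learns $\mathcal N(n,d,\varepsilon)$ for all large $n$ from at most $2^{c/\varepsilon}$ samples in time $O(n^b)$, then $k$-Clique has a randomized algorithm with running time $O(N^{Cb})$.

The conclusion still holds under both of the following relaxations.

- The algorithm need only succeed on strictly positive networks of in-degree at most $\varepsilon^{-3}$ in which $T$ has no children.
- It may return any set of at most $\varepsilon^{-2}$ features whose best classifier has accuracy within $0.05$ of the Bayes accuracy.

**Corollary 3.** Assume Hypothesis 1.

1. Let $\varepsilon$ be as in Theorem 2 and $d=\lfloor\log^4(1/\varepsilon)\rfloor$. Then $\mathcal N(n,d,\varepsilon)$ can be learned in polynomial time from $2^{O(1/\varepsilon)}$ samples, but not from $2^{c/\varepsilon}$ samples.
2. No balanced algorithm learns all the classes $\mathcal N(n,d,\varepsilon)$.

Proof: The upper bound is Theorem 1. For each fixed $k$, eventually $d\ge Ck^3\log^3(1/\varepsilon)$, so Theorem 2 gives the lower bound.

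For the second part, take $1/\varepsilon=\lfloor(\log n)^{1/7}\rfloor$ and $d=Ck^3\log(1/\varepsilon)$. Then $2^d$ is polylogarithmic in $n$. For large $n$, a balanced algorithm uses fewer than $2^{c/\varepsilon}$ samples and time $O(n^b)$, with $b$ independent of $k$. Theorem 2 then contradicts Hypothesis 1. ∎

Table 2. The trade-off in the setting of Corollary 3(1)

| Method | Computation | Samples |
|---|---|---|
| Exhaustive search | $O(n^{d+1})$ tests | $2^{O(\log^4(1/\varepsilon))}\log n$ |
| IAMB | $O(n/\varepsilon)$ tests | $2^{O(1/\varepsilon)}$ |
| Any method, under Hypothesis 1 | polynomial time | $2^{\Omega(1/\varepsilon)}$ |

## 5 THE HARD DISTRIBUTIONS

This section turns a hidden parity into a blanket with a margin. Section 5.1 describes the construction, Section 5.2 traces a search on it, and Section 5.3 proves its properties.

### 5.1 Description

Let $A_1,\dots,A_\nu$ be random signs and let $K\subseteq[\nu]$ be nonempty. Call $(A,K)$ an *$s$-robust source* if the signs indexed by $K\cup J$ are independent and uniform whenever $|J|\le s$. Write $B=\prod_{j\in K}A_j$.

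For a small absolute constant $c_1$, put
$$r=\lfloor c_1^2/(2^{18}\varepsilon)\rfloor,\qquad\delta=c_1/\sqrt r,\qquad R=2^{\lfloor r/128\rfloor}.$$
Given a table $F\in\{\pm1\}^{R\times\nu}$, define a distribution $P_F$ in three steps.

*Step 1: Draw the target and the latent variables.* Draw $A$. Independently draw a uniform $Z\in[R]$ and two independent signs $\xi,\xi'$ of mean $1/2$. Set $L=B\xi$ and $T=B\xi'$.

*Step 2: Set the biases.*
$$\beta_j=\begin{cases}\delta L/16+\delta F_{Z,j}B,&j\in K,\\ \delta L/16+F_{Z,j}/4,&j\notin K.\end{cases}$$

*Step 3: Draw the features.* Independently for each $j$, draw a pair $(X_j,X_j')$. Each of the two values $(x,x')$ with $xx'=A_j$ has probability $(1+\beta_j(x+x'))/2$.

Let $\mathbf M$ consist of the pairs indexed by $K$. Since $B=\chi_{\mathbf M}$, the target is independent of all other features given $\mathbf M$. Let $P_0$ denote the same construction with $F=0$. It can be sampled from $(A,B)$ without knowing $K$.

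### 5.2 Tracing a Search

The following picture is informal. Every feature is weakly correlated with $T$ through $L$, so at first true and false candidates look alike. This correlation provides a margin until about $1/\delta^2$ features have been selected, at which point they begin to determine $L$.

Before then, the selected false positives reveal the row $Z$. Given $Z$, only the features in $\mathbf M$ have a further correlation with $B$, and this restores their margin. Its sign is random from row to row, so it is invisible until some row occurs twice in the data. That takes about $\sqrt R=2^{\Omega(1/\varepsilon)}$ samples.

### 5.3 Correctness of the Construction

**Theorem 4.** There are absolute constants $c_1,c\in(0,1)$ such that the following holds for large $n$. Let $(A,K)$ be $s$-robust with $\nu\le n$. Suppose that $|K|$, $\log\log n$ and $\log m$ are all at most $c/\varepsilon$. Choose $F$ uniformly.

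1. With probability at least $0.99$, $P_F$ satisfies $I(T;Y\mid\mathbf S)\ge2\varepsilon$ for all $Y\in\mathbf M$ and all sets $\mathbf S\not\ni Y$ of at most $s$ non-target features.
2. For every $F$, the set $\mathbf M$ predicts $T$ with accuracy $3/4$. Any set of at most $s$ features that does not contain $\mathbf M$ has accuracy at most $0.65$.
3. Averaged over $F$, the law of $m$ samples from $P_F$ is within total variation $0.01$ of the law of $m$ samples from $P_0$. This holds jointly with the variables of Step 1.

Proof: Given $c_1$, choose $c$ so small that $r\ge300c/\varepsilon$. Then $|K|\le r$, and both $m$ and $\log n$ are at most $2^{r/300}$. Hence $m^2/R\to0$ and $R/(r\log n)\to\infty$. The implied constants below do not depend on $c_1$.

*1) A small sample does not reveal the table.* Condition on Step 1 in all $m$ samples. With probability at least $1-m^2/R$, the values of $Z$ are distinct. Each entry of $F$ then affects at most one pair in one sample, and the law of that pair is affine in the entry. Averaging over $F$ replaces every entry by zero. This proves part 3.

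*2) Most tables are good.* Call $F$ *good* if it satisfies two conditions.

- (G1) Every column has mean at least $-1/64$.
- (G2) For any $r$ columns, $Z$ can be guessed with error at most $1/32$ from signs $x_j$, one per column, that are independent given $(L,Z)$ with means $\delta L/16+F_{Z,j}/4$.

Fix $r$ columns and guess the row $z$ that maximizes $\sum_jF_{z,j}x_j$. For random $F$, this sum has mean $r/4$ in the true row and mean zero in the others. Hoeffding's inequality at threshold $r/8$ bounds the expected error by $Re^{-r/128}\le1/64$.

The optimal success probability is $R^{-1}\sum_x\max_z\Pr(x\mid z)$. It changes by at most $1/R$ when one row changes. By McDiarmid's inequality and a union bound, (G2) fails with probability at most $n^re^{-R/2048}$. Condition (G1) fails with probability at most $ne^{-R/8192}$. Both bounds tend to zero.

*3) The conditional mean of $Y$.* Fix $Y$ in a pair $i\in K$, and fix $\mathbf S$ as in part 1. Write $\Theta=(B,L,Z)$. For a set of observed features, let $\sigma_j$ be the sum of its members in pair $j$. We take densities relative to the uniform distribution.

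By robustness, given $\Theta$ the features in $\mathbf S\setminus\mathbf M$ are independent of $\mathbf M$ and have density $\prod_{j\notin K}(1+\beta_j\sigma_j)$. The set $\mathbf M$ has density $(1+B\chi_{\mathbf M})\prod_{j\in K}(1+\beta_j\sigma_j)$. Averaging over unobserved features, a proper subset $D\subset\mathbf M$ has density
$$g_D=(1+e_D)\prod_{j\in K}(1+\beta_j\sigma_j).\tag{1}$$
Here $e_D=0$ if $D$ misses a whole pair. Otherwise
$$e_D=B\chi_D\prod_j\frac{\beta_j}{1+\beta_j\sigma_j},$$
where the product runs over the pairs with exactly one member in $D$. In both cases $|e_D|\le(4\delta)^{|\mathbf M\setminus D|}$.

From now on let $D=\mathbf S\cap\mathbf M$ and $\mu=\mathbb E[Y\mid\Theta,\mathbf S]$. If $D\cup\{Y\}=\mathbf M$, then $\mu=B\chi_D$, and we put $\varphi=\mu$.

Otherwise apply (1) to $D\cup\{Y\}$ and compare the two values of $Y$. Let $\iota=1$ if $\mathbf M\setminus(D\cup\{Y\})$ is a single feature, and let $j$ be its pair (possibly $j=i$). Let $\iota=0$ if more features are missing. Then $\mu=\beta_i+\iota B\chi_D\beta_j+O(\delta^2)$. That is,
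$$\mu=\delta\varphi+O(\delta^2),\qquad\varphi=\frac L{16}+F_{Z,i}B+\iota\chi_D\Big(\frac{BL}{16}+F_{Z,j}\Big).\tag{2}$$
In all cases $|\varphi|\le3$.

*4) A simpler law.* For a law $Q$ of $(\Theta,\mathbf S)$, define
$$\Gamma_Q(\psi)=\mathbb E_Q\big|\mathrm{Cov}_Q(B,\psi\mid\mathbf S)\big|.$$
This is a seminorm in $\psi$, bounded by $2\mathbb E_Q|\psi|$. Moreover,
$$|\Gamma_Q(\varphi)-\Gamma_{Q'}(\varphi)|=O(\|Q-Q'\|_1).\tag{3}$$
Indeed, $\Gamma_Q(\varphi)$ is a sum of terms $|u-vz/p|$, where $p,u,v,z$ are the integrals of $1,B\varphi,B,\varphi$ over one value of $\mathbf S$. Along the segment from $Q$ to $Q'$ we have $|v|\le p$ and $|z|\le3p$. The partial derivatives of $u-vz/p$ are therefore bounded.

Let $P$ be the true law of $(\Theta,\mathbf S)$. Obtain $Q_1$ from $P$ by replacing the features in $D$ with independent uniform signs. By (1) and Cauchy–Schwarz,
$$\|P-Q_1\|_1\le\sqrt{(1+8\delta^2)^r-1}+4\delta=O(c_1).$$
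Under $Q_1$, the variable $B$ is independent of $\mathbf S$ given $L$. Hence
$$|\mathbb E_{Q_1}[B\mid\mathbf S]|\le1/2,\qquad\mathrm{Var}_{Q_1}(B\mid\mathbf S)\ge3/4.\tag{4}$$
Thus $\mathbf S$ predicts $T=B\xi'$ with accuracy at most $5/8+O(c_1)$ under $P$. This proves part 2 for small $c_1$.

*5) The margin.* Let $F$ be good. We show that $\Gamma_P(\varphi)\ge1/64-O(c_1)$. If $\varphi=B\chi_D$, this follows from (3) and (4). Otherwise there are two cases.

Suppose that $|\mathbf S\setminus\mathbf M|\le2r$. Obtain $Q_2$ from $Q_1$ by deleting the term $\delta L/16$ from $\beta_j$ for all $j\notin K$. Each density factor changes by at most $\delta/8$, and each new factor is at least $1/2$. So the $\chi^2$-divergence per pair is at most $\delta^2$, and
$$\|Q_1-Q_2\|_1\le\sqrt{(1+\delta^2)^{2r}-1}=O(c_1).$$
Under $Q_2$, the pair $(B,L)$ is independent of $(Z,\mathbf S)$. Also $\mathbb EB=\mathbb EL=0$ and $\mathbb E[BL]=1/2$. By (2),
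$$\mathrm{Cov}_{Q_2}(B,\varphi\mid\mathbf S)=1/32+\mathbb E_{Q_2}[F_{Z,i}\mid\mathbf S].$$
Its mean is at least $1/64$ by (G1), and (3) gives the claim.

Suppose instead that $|\mathbf S\setminus\mathbf M|>2r$. Then $\mathbf S$ contains features from $r$ different pairs outside $K$. By (G2), some function $\hat Z$ of $\mathbf S$ equals $Z$ with probability at least $31/32$. Put $\hat\varphi=F_{\hat Z,i}B+\iota\chi_DF_{\hat Z,j}$. By (4), $\Gamma_{Q_1}(\hat\varphi)\ge3/4$. Also
$$\mathbb E_{Q_1}|\varphi-\hat\varphi|\le1/8+4/32=1/4.$$
Hence $\Gamma_{Q_1}(\varphi)\ge1/4$, and (3) again gives the claim.

For small $c_1$, it follows that $\Gamma_P(\mu)\ge\delta/128$ in every case. Since $\mathrm{Cov}(T,Y\mid\mathbf S)=\frac12\mathrm{Cov}(B,\mu\mid\mathbf S)$, the inequalities of Pinsker and Jensen give
$$I(T;Y\mid\mathbf S)\ge\tfrac12(\delta/256)^2\ge2\varepsilon.\qquad∎$$

## 6 THE REDUCTION FROM CLIQUE

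We now build a robust source that can be sampled from a graph, and whose set $K$ identifies a clique. It comes from a linear code with only one light nonzero codeword. Throughout, $k$ is fixed, $w$ is sufficiently large in terms of $k$, $\Lambda=\lceil\log w\rceil$ and $\eta=1/1200$.

### 6.1 Separating Maps

Call linear maps $\pi_1,\dots,\pi_q:\mathbb F^{kt}\to\mathbb F^t$ *separating* if, for every $h\ge1$ and every $W\subseteq(\mathbb F^{kt})^h$ with $|W|\le w$,
$$\frac1q\sum_p|\pi_p(W)|\ge(1-\eta)|W|.\tag{5}$$
Here $\pi_p$ acts on each of the $h$ components. By block-diagonal repetition, a family for $t=t_0$ gives one for every multiple of $t_0$.

**Lemma 5.** Separating families exist with

1. $q=O(k\Lambda)$ and $t_0=2w$, where uniformly random maps work with probability at least $0.99$;
2. $q=O(k\Lambda^3)$ and $t_0=\Lambda\log q$, where the maps are explicit.

Proof: *1) Random maps.* Let $t=2w$ and $q=8k\Lambda/\eta$, so that $q\le2^{t/4}$. Fix a subspace $U$ of dimension $u\le w$. Then
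$$\Pr[\dim(U\cap\ker\pi_p)\ge j]\le2^{(u-t)j}\le2^{-tj/2}.$$
There are at most $2^{ktu}$ such subspaces, and at most $q^{8ku}$ ways to split $8ku$ among the $q$ maps. So, except with probability $\sum_{u\ge1}2^{-ktu}$, every such $U$ satisfies
$$\sum_p\dim\pi_p(U)\ge(q-8k)\dim U.$$

The discrete Brascamp–Lieb inequality ([8]; see [5, Theorem 1.8]) states the following. If $\sum_p\dim\pi_p(U)\ge a\dim U$ for all subspaces $U$ of a finite vector space, where $a>0$, then $\sum_pH(\pi_px)\ge aH(x)$ for every random vector $x$ in that space. Apply it in the span of the support of $x$. Whenever $x$ takes at most $w$ values, we get
$$\sum_pH(x\mid\pi_px)\le8kH(x).$$

Now let $x=(x_1,\dots,x_h)$ be uniform on $W$. We have $H(x\mid\pi_px)\le\sum_iH(x_i\mid\pi_px_i,x_{<i})$. Applying the last display conditionally to each component gives $\sum_pH(x\mid\pi_px)\le8k\Lambda$. Finally, $1-|\pi_p(W)|/|W|\le H(x\mid\pi_px)$, which gives (5).

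*2) Explicit maps.* Let $q$ be the least power of two above $2k\Lambda^3/\eta$. Fix an irreducible polynomial $E$ of degree $k\Lambda$ over $\mathbb F_q$. For $p\in\mathbb F_q$ and $\deg f<k\Lambda$, put
$$\pi_p(f)=\big((f^{2^i}\bmod E)(p)\big)_{0\le i<\Lambda}.$$
These maps are $\mathbb F$-linear. By Guruswami, Umans and Vadhan [13, Theorem 3.3], every set $W'$ of at most $2^\Lambda$ such polynomials has average image size at least $(1-\rho)|W'|$, where $\rho=k\Lambda^2/q$.

Let $x$ be a random polynomial with at most $w$ values. Let $W_\theta$ be its set of values of probability above $\theta$. The best guess of $x$ from $\pi_px$ errs with probability $\int_0^1(|W_\theta|-|\pi_pW_\theta|)\,d\theta$. The integrand vanishes when $|W_\theta|\le1$, and otherwise its average over $p$ is at most $2\rho(|W_\theta|-1)$. So the average error is at most
$$2\rho\big(1-\max_f\Pr[x=f]\big)\le2\rho H(x).$$

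For $x$ uniform on a set $W$ of $h$-tuples, guess the components in order. By the chain rule, the average total error is at most $2\rho\Lambda\le\eta$. No guess succeeds with probability above $|\pi_p(W)|/|W|$, so (5) follows. ∎

### 6.2 A Code with One Light Word

Fix separating maps on $V=\mathbb F^{kt}$. The grid $[q]^3$ has $3q$ axis-parallel planes. A tensor $x\in V\otimes V\otimes V$ has a *label* on each plane. Its label on plane $(1,i)$ is $(\pi_i\otimes1\otimes1)x$, and the other two directions are analogous. Applying maps in the remaining factors, a label determines a value on each axis-parallel line and each point of its plane.

Let $\mathcal X=x_0+V_1\otimes V\otimes V$ for a subspace $V_1\subseteq V$. A *list system* assigns to each plane a set of labels of members of $\mathcal X$. Its size is the total number of labels. It is *consistent* if, for any two crossing planes, each value on their common line occurs with the same parity in the two lists.

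Consistent systems form a vector space under symmetric difference. Each $x\in\mathcal X$ gives a consistent system $[x]$ with one label per plane.

**Lemma 6.** A consistent list system of size $u\le w$ is a sum of at most $u$ systems $[x]$ with $x\in\mathcal X$.

Proof: By translation, assume $x_0=0$. For $u>0$, it suffices to find $x\in\mathcal X$ whose labels are listed on more than half of the planes. Adding $[x]$ then reduces the size, and we use induction.

*1) Most labels form triangles.* A *flag* is a listed label together with a point of its plane. It *collides* if another label in the same list has the same value at that point. Applying (5) twice, a list $W$ has on average at least $(1-2\eta)|W|$ distinct values at a point. So at most $4\eta uq^2=uq^2/300$ flags collide.

Group the flags by point and value. By consistency, the three planes through the point contribute numbers of equal parity to a group. Call the group a *triangle* if these numbers are $1,1,1$. In every other group, at least half of the flags collide. The number $\tau$ of triangles therefore satisfies
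$$3\tau\ge\tfrac{149}{150}uq^2.$$

Call two labels $\alpha,\beta$ *partners* if they lie in a common triangle. Then no other label in the list of $\alpha$ has its value on their common line. By consistency, some label in the list of $\beta$ has that value, and only $\beta$ can. So partners agree on their whole common line, and a label has at most one partner in each plane.

*2) Many labels agree with each other.* Let $u_1,u_2,u_3$ be the total list sizes in the three directions. Each satisfies $\tau\le u_aq^2$. Hence $u_aq^2\le uq^2-2\tau\le\tau/0.98$.

Choose a uniform triangle, with labels $\alpha,\beta$ in directions 1 and 2. At most $u_1q$ such pairs occur. Count the triangles containing $\alpha$, those containing $\beta$, and those containing both. These counts are at most $q^2$, $q^2$ and $q$. By Cauchy–Schwarz, each has expectation at least $0.98$ times its maximum. Fix $\alpha,\beta$ whose three relative shortfalls sum to at most $0.06$.

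Let $\gamma_l$, for $l\in J$, be the third labels of the triangles containing both. At $0.94q^2$ or more points $(j,l)$ of its plane, $\alpha$ lies in a triangle and $l\in J$. This triangle is $(\alpha,\beta_j,\gamma_l)$, where $\beta_j$ is the partner of $\alpha$ in plane $(2,j)$. So for at least $0.76q$ indices $j$, the label $\beta_j$ is a partner of at least $3q/4$ of the $\gamma_l$. Likewise, at least $0.76q$ partners $\alpha_i$ of $\beta$ in direction 1 have this property. Keep only these indices $i$ and $j$.

Each $\alpha_i$ agrees with each $\beta_j$ at $q/2$ or more points of their common line. Applied to sets of size two, (5) shows that distinct values on a line agree at no more than $2\eta q$ points. Thus $\alpha_i$ and $\beta_j$ agree on the whole line.

*3) These labels come from one tensor.* The same fact shows that $E_1=(\pi_i)_i$ is injective on $V_1$ and $E_2=(\pi_j)_j$ is injective on $V$. Agreement means that
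$$(1\otimes E_2\otimes1)(\alpha_i)_i=(E_1\otimes1\otimes1)(\beta_j)_j.$$
This tensor has its first factor in the image of $E_1$ and its second in the image of $E_2$. So it equals $(E_1\otimes E_2\otimes1)x$ for some $x\in\mathcal X$. By injectivity, $x$ has the labels $\alpha_i$ and $\beta_j$. They cover at least $1.52q$ of the $3q$ planes. ∎

Now take a $k$-partite graph with at most $N$ vertices per part, where $k^2t^3\ge\log N$. Splitting the first factor as $V=(\mathbb F^t)^k$ divides a tensor into $k$ slabs, each of dimension $k^2t^3$. Name the vertices of part $i$ by distinct values of slab $i$. For a pair $e$ of parts and an edge $v$ between them, let $\mathcal X_{e,v}$ be the set of tensors whose two slabs in $e$ name the ends of $v$. This set has the form required by Lemma 6.

Define a binary linear code $\mathcal C$. It has a coordinate $0$, and a coordinate $(e,v,\Pi,\lambda)$ for each plane $\Pi$ and each label $\lambda$ on $\Pi$ of a member of $\mathcal X_{e,v}$. A codeword $y$ satisfies three conditions.

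- (C1) For each $(e,v)$, its ones form a consistent list system.
- (C2) For each $(\Pi,\lambda)$, the sum $\sum_vy_{e,v,\Pi,\lambda}$ is the same for all $e$. Absent coordinates count as zero.
- (C3) $y_0=\sum_{v,\lambda}y_{e_0,v,\Pi_0,\lambda}$ for one fixed pair $e_0$ and plane $\Pi_0$.

**Lemma 7.** Suppose the graph has exactly one $k$-clique. Then $\mathcal C$ has exactly one nonzero word of weight at most $w$. Its support is $\{0\}\cup K$, where $|K|=3q\binom k2$ and the coordinates in $K$ name the edges of the clique.

Proof: The clique determines a tensor $x^*$. Placing $[x^*]$ on each of its edges, and setting $y_0=1$, gives the stated word. Its weight is at most $w$ for large $w$.

Conversely, let $y\in\mathcal C$ have weight at most $w$. By Lemma 6, its part $(e,v)$ equals $\sum_{x\in W_{e,v}}[x]$, for a set $W_{e,v}\subseteq\mathcal X_{e,v}$ no larger than the weight of that part. Let $W_e$ be the disjoint union of these sets over $v$.

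For $e\ne e'$, the symmetric difference $W$ of $W_e$ and $W_{e'}$ has at most $w$ members. By (C2), they take each label an even number of times. Thus $|(\pi_p\otimes1\otimes1)W|\le|W|/2$ for all $p$, and (5) forces $W=\emptyset$.

So all the $W_e$ are equal, and the slabs of any member name a clique. Their common value is therefore $\emptyset$ or $\{x^*\}$. ∎

### 6.3 Correctness of the Reduction

We now prove Theorem 2. Given a graph on $N$ vertices, with $N$ large, put
$$n=N^7,\qquad s=\varepsilon(n)^{-2},\qquad w=2s.$$

*Step 1: Isolate a clique.* Pass to the $k$-partite graph on $k$ copies of the vertex set. Following the isolation idea of [24], choose $u$ uniformly from $\{1,\dots,\lceil\log N\rceil+1\}$ for each part in turn, and keep each of its vertices with probability $2^{-u}$.

If $h\ge1$ vertices of the part lie in remaining cliques and $2h\le2^u\le4h$, exactly one of them survives with probability at least $1/8$. So if a clique exists, exactly one remains with probability $(O(\log N))^{-k}\ge1/N$. We analyze this case.

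*Step 2: Build the source.* Use Lemma 5(1) for the smaller value of $d$ in Theorem 2, and Lemma 5(2) otherwise. In both cases $t_0=o((\log N)^{1/3})$. Let $t$ be the least multiple of $t_0$ with $k^2t^3\ge\log N$. Then $2^{k^2t^3}=N^{1+o(1)}$, so $\mathcal C$ has length $\nu+1\le N^{3+o(1)}$.

Let $(A_0,\dots,A_\nu)$ be a uniform word of the dual code, written with signs. By Lemma 7, $A_0=\prod_{j\in K}A_j=B$. No nonzero word of $\mathcal C$ is supported on $w$ or fewer of the coordinates $1,\dots,\nu$, so any $w$ of these signs are independent and uniform.

For large $N$ we have $|K|\le c/\varepsilon\le s$, and the source is $s$-robust. Also $|\mathbf M|=2|K|\le d$ if $C$ is large enough. Taking $C\ge1/c$, all the conditions of Theorem 4 hold for $m\le2^{c/\varepsilon}$.

*Step 3: Make the network sparse.* We split the latent variables into observed shares, as in private circuits [16]. Add $s+1$ groups of features. Group $g$ contains:

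- all wires of its own copy of a circuit of $O(\nu^2)$ two-input parity gates, which turns uniform signs into a uniform dual word;
- $\log R$ further uniform signs;
- one sign $\xi_g$.

The signs $\xi_1,\dots,\xi_s$ are uniform, and $\xi_{s+1}$ is their product times an independent sign of mean $1/2$. Define $A$, $Z$ and $\xi$ as the coordinatewise products over the groups. Generate the pairs and $T$ as in Section 5.1. Pad with isolated features to reach $n$.

The parents of $X_j$ are the $(s+1)(3+\log R)$ shares of $A_j,A_0,\xi$ and $Z$. The parents of $X_j'$ are these shares and $X_j$. The target has parent set $\mathbf M$ and no children. All in-degrees are at most $\varepsilon^{-3}$.

Any set of at most $s$ features misses a whole group. The other $s$ groups are jointly independent of $(A,Z,\xi)$, and hence of the pairs and $T$. So parts 1 and 2 of Theorem 4 remain true with the added features. Part 3 also remains true, by conditioning on the groups in its proof.

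*Step 4: Make the network faithful.* For each good $F$, Meek's theorem gives a strictly positive faithful network on this graph that is arbitrarily close to $P_F$. Choose one within total variation $0.01/m$, and close enough to have margin $\varepsilon$ up to order $s$. It belongs to $\mathcal N(n,d,\varepsilon)$ and has blanket $\mathbf M$. By Theorem 4(2), every output permitted in Theorem 2 contains $\mathbf M$.

*Step 5: Run the learner.* Draw $m$ samples of the enlarged network with $F=0$. This does not require $K$, because $B=A_0$. By Theorem 4 and Step 4, the learner returns at most $s$ features, including all of $\mathbf M$, with probability at least $2/3-0.03$.

Search for a $k$-clique among the edges named by the returned features, and accept if one is found. Reject if the learner exceeds its time or output bound. A graph without a $k$-clique is never accepted. A graph with one is accepted with probability $\Omega(1/N)$, so $O(N)$ repetitions give bounded error.

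### 6.4 Computational Complexity

The code has at most $N^{3+o(1)}$ coordinates and equations, so a dual basis is found in time $N^{9+o(1)}$. Since $m\le n$, sampling takes time $N^{14+o(1)}$. Rounding the probabilities to $O(\log n)$ bits changes the law of the sample by $o(1)$.

The learner takes time $O(N^{7b})$, and the final search takes time $s^{O(k^2)}=N^{o(1)}$. With repetitions, the total is $O(N^{16b})$. The exponent does not depend on $k$, and this completes the proof of Theorem 2. ∎

### 6.5 Margins at Every Order

Theorem 2 imposes the margin up to order $\varepsilon^{-2}$, beyond the largest conditioning set used in Theorem 1. The same sample threshold applies to margins at every order if we start from an average-case problem.

**Proposition 8.** Let $n=2\nu$ be large, and let $k$, $\log\log n$ and $\log m$ be at most $c/\varepsilon$. Suppose an algorithm learns, from $m$ samples, the networks in $\mathcal N(n,2k,\varepsilon)$ that have margin $\varepsilon$ at every order. Then one call to it recovers an unknown parity of $k$ out of $\nu$ uniform signs, with probability at least $0.6$, from $m$ examples with label noise $1/10$.

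Proof: Uniform signs are $s$-robust for every $s$. Given an example $(A,y)$, put $(L,T)=(ye_1,ye_2)$. Here $(e_1,e_2)$ equals $(1,1)$, $(1,-1)$ and $(-1,1)$ with probabilities $5/8$, $3/16$ and $3/16$.

Then $LB$ and $TB$ are independent signs of mean $1/2$, independent of $A$. So we can sample $P_0$. Apply Theorem 4 and Step 4 of Section 6.3, using a complete acyclic graph on the non-target features and giving $T$ the parent set $\mathbf M$. ∎

## 7 CONCLUSIONS

Under Hypothesis 1, the conflict between speed and data efficiency in MB discovery cannot be removed by a better algorithm. Exhaustive search needs a number of samples exponential only in the size of the blanket. In the range of Corollary 3, every polynomial-time algorithm needs a number exponential in the inverse margin, and IAMB attains that rate. Early removal of false positives, as in BAMB, can help on particular datasets but cannot give a balanced worst-case guarantee.

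The result is asymptotic, and our constant $c$ is small. Its optimal value remains open. Our networks also have a margin only at the target, and we do not know whether the trade-off persists when every edge of the network has one.
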